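# Universal Running Time of the (1+1)-ES on the High-Dimensional Sphere Function for Standardized Symmetric Log-Concave Mutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running time analyses of evolution strategies usually need a rotation-invariant mutation operator. Jiang, Qian and Tang asked whether the 1/5-rule is also effective for uniform mutation inside a hypercube. We answer this question, including the leading constant, for every symmetric log-concave mutation distribution with identity covariance. On the $n$-dimensional sphere function, from every starting point and with an initial step size of the right order, the (1+1)-ES with 1/5-rule reduces the error by a factor $e^L$ in $(1+o(1))nL/\bar\rho$ expected steps as $n,L\to\infty$. The constant $\bar\rho$ is the same as for Gaussian mutation. We prove this for a phase-based and a damped version of the rule. We also show that no distribution in this class, under any step-size control, asymptotically beats the optimal Gaussian rate of about $0.2025/n$. The main ingredient is a dynamic central limit theorem: selection drives the search point into directions in which the mutation is nearly Gaussian.

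**Keywords:** Running time analysis · Continuous optimization · Evolution strategies · Log-concave distributions

## 1 Introduction

Evolution strategies (ES) optimize a function on $\mathbb R^n$ by adding random vectors to a search point and selecting good outcomes. Their designer chooses a mutation distribution and a rule for scaling it. The second choice is known to be crucial. The first seems to matter little in experiments: de Nobel et al. [12] observed almost equal running times for Gaussian, uniform, Laplace and logistic coordinates.

Explaining this observation is difficult even on the sphere function, for three reasons.

- **State space.** Without rotation invariance, progress depends on the direction of the search point as well as on its distance from the optimum.
- **Exceptional directions.** Log-concave distributions are nearly Gaussian in most directions [9], but not in all. On a coordinate axis, hypercube mutation has a best one-step progress of about $2/(9n)$, against $0.2025/n$ for Gaussian mutation. Bounds on the one-step progress alone therefore cannot identify the running time.
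- **Selection.** The direction is produced by the run itself, which could remain in exceptional directions.

The Gaussian progress rates go back to Rechenberg [13]. Jägersküpper [4] proved that the 1/5-rule with Gaussian mutation halves the error in $O(n)$ steps. Akimoto et al. [1] determined the order of the expected running time, and Morinaga et al. [11] treated strongly convex functions, again for Gaussian mutation. Jiang et al. [5] considered uniform mutation inside a hypersphere and left the hypercube open. Rudolph [14] studied asymptotic one-step progress for independent coordinates with four finite moments, without following the direction during a run. For stochastic gradient descent, Gheissari and Jagannath [2] proved universality of scaling limits for product distributions and delocalized starting points. They also showed that it can fail for starting points aligned with a coordinate.

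This paper treats all symmetric log-concave mutations with identity covariance. The coordinates may be dependent, the starting point is arbitrary, and the length of the run is unrestricted. First, we prove that no step-size control asymptotically beats Rechenberg's optimal rate, even if it knows the position of the optimum. Second, we prove that the mutation becomes Gaussian along the direction to the optimum, provided that successes keep occurring and the step size is not too small. Third, we deduce that two versions of the 1/5-rule have the same leading term in their running time for the whole class, as the dimension and the required precision grow. One of them is the rule studied in [5].

Section 2 gives the setting and tools. Section 3 proves the lower bound. Section 4 analyzes the 1/5-rule, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem

We minimize $f(x)=|x|$ on $\mathbb R^n$, starting from any $x_0\ne0$. The running time is
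$$T_L=\min\{t:|x_t|\le e^{-L}|x_0|\}.$$
Write $Y_t=\ln(|x_t|/|x_{t+1}|)$ for the progress in step $t$, and $X_t=\sum_{s<t}Y_s$.

### 2.2 (1+1)-ES and 1/5-Rule

Call a distribution $\mu$ on $\mathbb R^n$ **admissible** if it has an even log-concave density and covariance matrix $I$. After scaling, this includes the uniform distributions on the hypercube and on every $\ell_p$-ball with $p\ge1$, as well as independent Gaussian, Laplace or logistic coordinates. After a linear map, it includes the uniform distribution on every centrally symmetric convex body.

In step $t$, the algorithm draws a fresh $m_t\sim\mu$ and creates $x_t-\sigma_tm_t$. The step is a success if this point is no worse than $x_t$, in which case it becomes $x_{t+1}$. Otherwise $x_{t+1}=x_t$. A **step-size rule** chooses $\sigma_t>0$ from the entire past. Put
$$h_t=n\sigma_t/2,\qquad \theta_t=h_t/|x_t|.$$
Success then means $\langle m_t,x_t\rangle\ge h_t|m_t|^2/n$. We consider two versions of the 1/5-rule.

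*Phase rule* [5]. Keep $\sigma$ fixed for $n$ steps. Double it if more than $n/5$ of them succeeded, and halve it otherwise.

*Damped rule.* After every step, multiply $\sigma$ by $\exp((\mathbf 1_{\rm success}-1/5)/d)$. Here $d=d_n$ is a given sequence with $d\to\infty$ and $d/n\to0$. The experiments in [12] use $d=\sqrt{n+1}$.

Let $G$ be standard normal, with density $\phi$ and upper tail $\bar\Phi$. Define
$$\Psi(\theta)=E(G-\theta)_+=\phi(\theta)-\theta\bar\Phi(\theta),\qquad \rho(\theta)=2\theta\Psi(\theta).$$
The function $\rho$ is Rechenberg's progress rate. Its maximum $\rho_{\max}\approx0.2025$ is attained at $\theta_{\max}\approx0.612$. Let $q\approx0.8416$ solve $\bar\Phi(q)=1/5$. Then $\rho(q)\approx0.1879$.

**Universal Rate.** A rule has universal rate $\bar\rho$ if, for all $\varepsilon>0$ and $D\ge1$, there are $C'$ and $n_0$ such that
$$|E T_L-nL/\bar\rho|\le\varepsilon nL+C'n \tag{1}$$
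for all $n\ge n_0$, admissible $\mu$, $x_0\neq0$, $\theta_0\in[1/D,D]$ and $L>0$.

In particular, $ET_L\sim nL/\bar\rho$ as $n,L\to\infty$, and the expected halving time is $O(n)$.

### 2.3 Analysis Tools

The letters $c,C$ denote positive constants independent of $n$ and $\mu$. A random $o(1)$ term tends to zero in probability, and "w.h.p." means with probability $1-o(1)$. These estimates are uniform over admissible distributions, starting points and step-size rules. On a horizon of $Kn$ steps with $K$ fixed, they hold simultaneously for all steps. By scale invariance, they also hold conditionally on the past when the horizon starts later.

We use three published facts about an admissible vector $m$.

**(F1)** For locally Lipschitz $F$, $\operatorname{Var}F(m)\le\kappa E|\nabla F(m)|^2$ with $\kappa=O(\log n)$ (Klartag [10]). This implies exponential concentration at scale $\sqrt\kappa$ [3]. Hence the shell $\mathcal S=\{m:\big||m|^2/n-1\big|\le n^{-1/4}\}$ has probability $1-O(n^{-10})$.

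**(F2)** Orthogonal projections of $m$ are admissible. In dimension at most three, their densities are bounded by $Ce^{-c|y|}$ [8]. In particular, $E|m|^4\le Cn^2$.

**(F3)** A one-dimensional admissible density is at most $1/\sqrt2$ (Hensley [6]).

We also use Bessel's inequality, $|E[mF(m)]|^2\le EF(m)^2$. For $h\ge0$, set
$$P(x,h)=\Pr(\langle m,x\rangle\ge h),\qquad v(x,h)=E[m;\langle m,x\rangle\ge h].$$

**Lemma 1.** The functions $hP(x,h)$ and $hv(x,h)$ are $C$-Lipschitz in $(x,h)$.

**Proof.** First vary $x$, with $|x|\ge|x'|$. To estimate a component of $v$, project $m$ onto a three-dimensional space containing that direction, $x$ and $x'$. A point $y$ lying in exactly one of the two half-spaces satisfies
$$|\langle y,x\rangle-h|\le|y||x-x'|,\qquad h\le|y||x|.$$
Within $j\le|y|<j+1$, such points have volume at most $C(j+1)^3|x-x'|/|x|$. Integrating $h(1+|y|)$ with (F2) and summing over $j$ gives $C|x-x'|$.

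For thresholds $h<h'$, apply the same argument to the slab $h\le\langle y,x\rangle<h'$, and use $P,|v|\le1$. ∎

Let $E_t$ denote expectation given the past, and let $\pi_t$ be the conditional success probability.

**Lemma 2.** Put $Z=\langle m_t,x_t\rangle/|x_t|$. The success event differs from $\{Z\ge\theta_t\}$ on an event of conditional probability $o(1)$. Moreover,
$$nE_tY_t=2\theta_tE_t(Z-\theta_t)_++o(1)\le\tfrac14+o(1),\qquad E_tY_t^2\le C/n^2.$$

**Proof.** Omit the index $t$. On $\mathcal S$, the events differ only if $|Z-\theta|\le\theta n^{-1/4}$. By (F2), this has probability $o(1)$ uniformly in $\theta$.

We have $Y=-\frac12\ln(1-\gamma)$, where
$$\gamma=\frac{4\theta}n\Big(Z-\frac{\theta|m|^2}n\Big)_+\le \frac{Z^2}{|m|^2}.$$
On $\mathcal S\cap\{Z^2\le\sqrt n\}$, this gives $Y\le CZ^2/n$ and $nY=2\theta(Z-\theta)_++O(Z^2n^{-1/4})$. The complement has probability $O(n^{-10})$. For a unit vector $x'\perp x$, we always have $Y\le\ln(|m|/|\langle m,x'\rangle|)$, whose fourth moment is $O(\log^4n)$. Thus the complement is negligible. Finally, $\theta(Z-\theta)_+\le Z_+^2/4$ and $EZ_+^2=1/2$. ∎

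By (F3) and Chebyshev's inequality,
$$\tfrac12-\theta_t/\sqrt2-o(1)\le\pi_t\le1/(2\theta_t^2)+o(1). \tag{2}$$
Measure the non-Gaussianity of a direction by
$$\delta(x)=\sup_\theta\big|\Pr(\langle m,x\rangle\ge\theta|x|)-\bar\Phi(\theta)\big|.$$
Since $\int_0^\infty s\min(\delta,Cs^{-4})\,ds\le C\sqrt\delta$, Lemma 2 gives
$$|\pi_t-\bar\Phi(\theta_t)|+|nE_tY_t-\rho(\theta_t)|\le C\sqrt{\delta(x_t)}+o(1). \tag{3}$$
Over $Kn$ steps, Doob's inequality shows that success counts and total progress differ from the sums of their conditional means by $o(n)$ and $o(1)$, respectively. Also $EX_{Kn}^2\le CK^2$, so w.h.p. estimates of progress carry over to expectations.

The next lemma is a form of the usual additive drift argument, as in [1, 4].

**Lemma 3.** Let $\bar\rho>0$. Suppose that, for each $\varepsilon>0$, all large $n$ and all bounded stopping times $\tau$,
$$|nEX_\tau-\bar\rho E\tau|\le\varepsilon E\tau+C_\varepsilon n. \tag{4}$$
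Then (1) holds. The upper bound on $EX_\tau$ alone gives the lower bound on $ET_L$.

**Proof.** Take $\tau=\min(T_L,N)$. Since $Y_t\le1+Y_t^2$, we have $EX_\tau\le L+1+CE\tau/n^2$. Inserting this in (4) and letting $N\to\infty$ gives the upper bound on $ET_L$. For the lower bound, we may assume $ET_L<\infty$. Let $N\to\infty$ and use $X_{T_L}\ge L$. ∎

We will verify (4) by summing over blocks of $Kn$ steps. Rounding $\tau$ up to the end of its block changes $E\tau$ and $nEX_\tau$ by $O(Kn)$.

## 3 Tight Lower Bound of the (1+1)-ES

### 3.1 Decomposition of the Search Point

We split the search point into two parts. One is accumulated mutation noise, along which a fresh mutation is nearly Gaussian. The other carries the effect of the starting point.

Let $m$ and $G$ be independent. For $u\in\mathbb R^n$, $\beta\ge0$ and the event $A=\{\langle m,u\rangle+\beta G\ge h\}$, define
$$\bar P(u,\beta,h)=\Pr(A),\qquad \bar v(u,\beta,h)=E[m;A],\qquad \bar g(u,\beta,h)=E[G;A].$$
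The vector $(m,G)$ is admissible. By Lemma 1, the functions $h\bar P$, $h\bar v$ and $h\bar g$ are $C$-Lipschitz, and $0\le h\bar g\le C\beta$.

Evaluating the barred functions at $(u,|w|,h)$, put
$$\operatorname{Err}(u,w,h)=|\langle u,w\rangle|+h|P(u+w,h)-\bar P|+h\Big|v(u+w,h)-\bar v-\bar g\frac w{|w|}\Big|,$$
with $\bar g\,w/|w|=0$ at $w=0$. This function is Lipschitz on bounded sets, uniformly in $n$.

A **noise sum** is a vector $w=\sum_{i\le Rn}c_im_i'$, where $R$ is a constant, the $m_i'\sim\mu$ are independent, and the coefficients are deterministic with $|c_i|\le R/n$.

**Lemma 4.** If $w$ is a noise sum and $u,h$ are deterministic and bounded, then $\operatorname{Err}(u,w,h)=o(1)$.

**Proof.** Replace the indicator of $[h,\infty)$ by a smooth function $\chi$ increasing from 0 to 1 on $[h,h+\eta]$. By Lemma 1, this changes Err by $O(\eta)$. It suffices to treat fixed $\eta$. Subscripts $\chi$ denote the smoothed quantities.

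Put $\beta^2=E|w|^2$. By tensorization of (F1), $w$ satisfies a Poincaré inequality with constant $O(\kappa/n)$. Hence $|w|=\beta+o(1)$ and $\langle u,w\rangle=o(1)$.

For fixed $m\in\mathcal S$, the variable $\langle m,w\rangle$ is a sum of independent centered terms. Their total variance is $\beta^2(1+O(n^{-1/4}))$, and their third absolute moments sum to $O(n^{-1/2})$. Lindeberg replacement gives
$$E_w\chi(\langle m,u+w\rangle)=E_G\chi(\langle m,u\rangle+\beta G)+O(n^{-1/4})$$
in $L^2(\mu)$, and likewise for $\chi'$. Consequently $P_\chi(u+w)$ has mean $\bar P_\chi(u,\beta)+o(1)$. By Bessel's inequality, the mean of $v_\chi(u+w)$ is within $o(1)$ of $\bar v_\chi(u,\beta)$.

Let $\lambda(w)=E_m\chi'(\langle m,u+w\rangle)$ and $\bar\lambda=E\chi'(\langle m,u\rangle+\beta G)$. Both $P_\chi(u+w)$ and $\lambda(w)$ are Lipschitz in $w$, again by Bessel's inequality. So $P_\chi(u+w)$ concentrates, and $E(\lambda(w)-\bar\lambda)^2=O(n^{-1/2})$.

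The Jacobian of $V(w)=v_\chi(u+w)-\bar\lambda w$ is
$$E_m[(mm^T-I)\chi']+(\lambda(w)-\bar\lambda)I.$$
For symmetric $B$, (F1) gives $\operatorname{Var}(m^TBm)\le4\kappa\|B\|_{HS}^2$. By duality, the first term of the Jacobian has Hilbert–Schmidt norm $O(\sqrt\kappa)$. Applying the Poincaré inequality to each coordinate of $V$ yields
$$E|V-EV|^2\le O(\kappa/n)(\kappa+\sqrt n)=o(1).$$
Thus $v_\chi(u+w)=\bar v_\chi(u,\beta)+\bar\lambda w+o(1)$. Gaussian integration by parts gives $\bar g_\chi(u,\beta)=\beta\bar\lambda$. Replacing $\beta$ by $|w|$ finishes the proof. ∎

For processes $u_t\in\mathbb R^n$ and $\beta_t\ge0$, write
$$r_t^2=|u_t|^2+\beta_t^2,\quad a_t=|u_t|/r_t,\quad b_t=\beta_t/r_t,\quad \vartheta_t=h_t/r_t,$$
$$U_t=\langle m,u_t\rangle/r_t,\qquad Z_t=U_t+b_tG.$$
Expectations involving $U_t$ and $Z_t$ are over fresh $m,G$ only.

**Lemma 5.** Fix $K$ and let $|x_0|=1$. For every admissible distribution and step-size rule, there are processes $u_t,\beta_t$, starting from $x_0,0$, with the following properties for $t\le Kn$. First, $r_t=(1+o(1))|x_t|$ and
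$$\sup_{h\ge0}|P(x_t,h)-\bar P(u_t,\beta_t,h)|=o(1). \tag{5}$$
Second,
$$|u_t|^2=1-\frac4n\sum_{s<t}r_s^2\vartheta_sE[U_s;Z_s\ge\vartheta_s]+o(1), \tag{6}$$
$$\beta_t^2=\frac4n\sum_{s<t}r_s^2\vartheta_sE[\vartheta_s-b_sG;Z_s\ge\vartheta_s]+o(1). \tag{7}$$

**Proof.** Fix a large $H$ and put $k_t=h_t\mathbf 1_{h_t\le H}$.

*Step 1: separating noise from selection.* Let $A_t$ be the set of successful mutations in $\mathcal S$, and let $I_t=\mathbf 1_{m_t\in A_t}$. W.h.p. all mutations lie in $\mathcal S$, so that $x_{t+1}=x_t-2h_tI_tm_t/n$ throughout.

For a 1-Lipschitz $F$, (F1) gives $|\operatorname{Cov}(F,\mathbf 1_{A_t})|\le\sqrt\kappa$. By Kantorovich duality,
$$\mu(A_t)\,W_1(\mu(\cdot\mid A_t),\mu)\le\sqrt\kappa.$$
If $I_t=1$, couple $m_t$ optimally to $\tilde m_t\sim\mu$. Otherwise draw $\tilde m_t\sim\mu$ independently. Then $\tilde m_t$ is independent of the pair consisting of the past and $I_t$. We include it in the past of later steps. Hölder's inequality between the first and fourth moments gives
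$$E_t[I_t|m_t-\tilde m_t|^2]\le C(\kappa n^2)^{1/3}=o(n).$$

Define $\xi_t$ by
$$h_tI_tm_t=k_tv(x_t,k_t)+k_tI_t\tilde m_t+\xi_t.$$
If $h_t\le H$, then $|E_t\xi_t|=o(1)$ by Lemma 2 and Bessel's inequality, and $E_t|\xi_t-E_t\xi_t|^2=o(n)$. If $h_t>H$, then $\mu(A_t)\le C/h_t^4$, so $|E_t\xi_t|\le C/H$ and $E_t|\xi_t|^2\le Cn/H^2$. Doob's inequality gives
$$E\max_{t\le Kn}\Big|\frac2n\sum_{s<t}\xi_s\Big|\le C_K/H+o(1). \tag{8}$$

*Step 2: the two parts.* Start from $u_0=x_0$ and $w_0=0$. With $\beta_t=|w_t|$, define
$$u_{t+1}=u_t-\frac2nk_t\bar v(u_t,\beta_t,k_t),\qquad w_{t+1}=\Big(1-\frac{2\lambda_t}n\Big)w_t-\frac2nk_tI_t\tilde m_t.$$
Here $\lambda_t=k_t\bar g(u_t,\beta_t,k_t)/\beta_t\in[0,C]$, with $\lambda_t=0$ if $\beta_t=0$.

*Step 3: removing adaptivity.* We claim that
$$\max_{t\le Kn}\ \sup_{h\le H}\operatorname{Err}(u_t,w_t,h)=o(1). \tag{9}$$
We will approximate all $w_t$ by a list of noise sums, and all $u_t$ by a list of deterministic vectors. The error and the failure probability can be made arbitrarily small, with list sizes independent of $n$. Lemma 4, a finite grid for $h$ and the Lipschitz property of Err then give (9).

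Consider $M_t=\frac2n\sum_{s<t}k_sI_s\tilde m_s$. Round each $k_sI_s$ down to a multiple $\ell_s\eta$ of $\eta$. By Doob's inequality, the maximal resulting error is $O(\eta)$ in $L^2$.

For each level $\ell$, list the $\tilde m_s$ with $\ell_s=\ell$ in order, and extend the list by independent samples. Each level is chosen before its sample is revealed, so these lists form an i.i.d. array. The rounded $M_t$ is a linear combination of partial sums of the lists.

Round the lengths of these partial sums down to multiples of $\lceil\eta'n\rceil$. A sum of $j$ samples has fourth moment at most $Cj^2n^2$. Applying Doob's inequality on the $O(1/\eta')$ segments of each list shows that the maximal error has fourth moment $O_\eta(\eta')$. Choosing $\eta$ and then $\eta'$ small approximates all $M_t$ by boundedly many noise sums.

Next,
$$w_t=-\sum_{s<t}c_{s,t}(M_{s+1}-M_s),\qquad c_{s,t}=\prod_{s<j<t}(1-2\lambda_j/n).$$
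The weights lie in $[0,1]$ and are nondecreasing in $s$. Summation by parts expresses $w_t$ as a combination of the $M_s$ whose coefficients have absolute sum at most 2. Substitute the approximating noise sums and round their coefficients. This gives the list for $w_t$. It also shows that $\max_t\beta_t$ is bounded in $L^2$, so we may restrict to $\max_t\beta_t\le R$ for a large constant $R$.

The recursion for $u_t$ has a bounded Lipschitz vector field with control $(\beta_t,k_t)\in[0,R]\times[0,H]$. Divide this rectangle into $N$ cells of diameter at most $\eta$, and time into intervals of $\lceil\eta n\rceil$ steps. In each interval, freeze $u$, replace each control by the center of its cell, and round the fraction of time in each cell to precision $\eta/N$. The error is $O(\eta^2)$ per interval, hence $O(\eta)$ overall by Gronwall's inequality. Only boundedly many such approximations exist. This proves (9).

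*Step 4: comparison.* Put $z_t=x_t-u_t-w_t$. By Lemma 1 and (9),
$$|z_t|\le\frac Cn\sum_{s<t}|z_s|+\Big|\frac2n\sum_{s<t}\xi_s\Big|+o(1),$$
where $C$ does not depend on $H$. Squaring the recursions in Step 2 gives
$$|u_t|^2=1-\frac4n\sum_{s<t}k_s\langle u_s,\bar v(u_s,\beta_s,k_s)\rangle+o(1),$$
$$\beta_t^2=\frac4n\sum_{s<t}\big[k_s^2P(x_s,k_s)-k_s\beta_s\bar g(u_s,\beta_s,k_s)\big]+o(1).$$
For the second identity, we used Lemma 2 and the fact that the martingale increments have variance $O(n^{-2})$ while $\beta_s\le R$.

Now let $H\to\infty$ slowly enough that all preceding $o(1)$ terms still vanish. By (8) and Gronwall's inequality, $z_t=o(1)$. By (9), $r_t^2=|x_t|^2+o(1)$. Since $EX_{Kn}\le CK$, the variable $1/|x_{Kn}|$ is bounded in probability. Hence $r_t=(1+o(1))|x_t|$.

For $h\le H$, Lemma 1 and (9) show that $h$ times the difference in (5) is $o(1)$. For small $h$, both probabilities are $1/2+O(h/|x_t|)$. For large $h$, both are $O(h^{-4})$. This proves (5), and also its version with the difference multiplied by $h^2$. We may therefore replace $P$ by $\bar P$ in the last display. Finally, the summands of (6) and (7) with $h_s>H$ are $O(1/H)$ by the fourth-moment bound, so they can be restored. ∎

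### 3.2 Arbitrary Step-Size Control

The noise part cannot shrink faster than at the optimal Gaussian rate, and fast progress necessarily creates noise. Together these facts give the lower bound.

**Theorem 1.** For every $\varepsilon>0$ and all sufficiently large $n$, the (1+1)-ES with any admissible mutation, any starting point and any step-size rule satisfies, for all $L>0$,
$$ET_L\ge(1/\rho_{\max}-\varepsilon)nL-C_\varepsilon n.$$

**Proof.** Choose $\eta>0$ with $\sqrt{\eta/(4\varepsilon)}+\eta<\rho_{\max}/2$. Put $Q_t=\beta_t^2+\eta r_t^2$. By (6) and (7),
$$Q_t=\eta-\frac2n\sum_{s<t}r_s^2R_s+o(1),\qquad R=2\vartheta E[bG-\vartheta;Z\ge\vartheta]+2\eta\vartheta E(Z-\vartheta)_+.$$
We claim that $R\le(\rho_{\max}+\varepsilon)(b^2+\eta)$.

The first term of $R$ is at most $2\vartheta E(bG-\vartheta)_+\le\rho_{\max}b^2$. The second is at most $\eta/4$. So the claim holds if $\varepsilon b^2\ge\eta/4$, or if $2\vartheta E(Z-\vartheta)_+\le\rho_{\max}$.

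In the remaining case, put $p=\Pr(Z\ge\vartheta)$. Cauchy–Schwarz gives $\vartheta\sqrt p>\rho_{\max}/2$ and
$$R\le2\vartheta\sqrt p\,(b+\eta-\vartheta\sqrt p)<0.$$
This proves the claim.

Gronwall's inequality now gives $Q_{Kn}\ge\eta e^{-2(\rho_{\max}+\varepsilon)K}-o(1)$. Since $Q_t\le(1+\eta)r_t^2$, we obtain
$$X_{Kn}\le(\rho_{\max}+\varepsilon)K+C_\varepsilon$$
w.h.p. and in expectation, with $C_\varepsilon$ independent of $K$. Choose $K$ large, sum over blocks and apply Lemma 3. ∎

## 4 On the Universality of the 1/5-Rule

### 4.1 Convergence to Gaussian Directions

We show that $u_t$ shrinks faster than the search point as a whole. This reduces to a one-dimensional inequality.

**Lemma 6.** Let $U$ be symmetric and log-concave with variance $a^2$. Let $Z=U+bG$, where $a^2+b^2=1$ and $G$ is independent of $U$. For $\theta\ge\underline\theta:=0.209$,
$$\Lambda:=E[U;Z\ge\theta]-a^2E(Z-\theta)_+\ \ge\ c\,a^2\Pr(Z\ge\theta). \tag{10}$$
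If $U$ is a linear combination of independent symmetric uniform variables, this holds for every $\underline\theta>0$, with $c$ depending only on $\underline\theta$.

**Proof.** The cases $a=0$ and $b=0$ are immediate. We may assume $\underline\theta\le1/4$. Put $p=\Pr(Z\ge\theta)$, $W=|U|/b$, $z=\theta/b$ and
$$g(s)=\tfrac12[\phi(z-s)+\phi(z+s)]\ge\phi(z)e^{-s^2/2}.$$
Averaging over $G$ and the sign of $U$ gives
$$E[U;Z\ge\theta]=bE\int_0^WWg(s)\,ds,\qquad E(Z-\theta)_+=b\Psi(z)+bE\int_0^W(W-s)g(s)\,ds.$$
Therefore
$$\Lambda/b=\Xi-a^2\Psi(z),\qquad \Xi=E\int_0^W(b^2W+a^2s)g(s)\,ds.$$
Since $b^2=a^2/EW^2$, we have $\Xi\ge a^2\phi(z)(1-\Delta)$, where
$$\Delta=Ee^{-W^2/2}-\frac{E[W\int_0^We^{-s^2/2}ds]}{EW^2}=\int_0^\infty\Big(\frac{E[W(W-t)_+]}{EW^2}-\Pr(W>t)\Big)te^{-t^2/2}dt.$$

*In general, $\Delta\le2/9$.* The survival function of $W$ is log-concave and equals 1 at zero. Thus $\Pr(W>t+s)\le\Pr(W>t)\Pr(W>s)$, which gives
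$$E(W-t)_+^2\le\Pr(W>t)\,EW^2.$$
Also, $W$ has a nonincreasing density, so it is a mixture of uniform distributions on intervals $[0,\ell]$. For each of these,
$$tE(W-t)_+=\frac{t(\ell-t)_+^2}{2\ell}\le\frac29\cdot\frac{\ell^2}3.$$
Hence $tE(W-t)_+\le\frac29EW^2$. Adding the two bounds shows that the bracket in the integral is at most $2/9$.

*For sums of uniforms, $\Delta\le0$.* Write $y=U/b=\sum_i c_im_i$, with $m_i$ uniform on $[-\sqrt3,\sqrt3]$. Integration by parts, as in Stein's method, gives
$$E\Big[y\int_0^ye^{-s^2/2}ds\Big]=\sum_ic_i^2E\Big[\frac{3-m_i^2}2e^{-y^2/2}\Big].$$
The function $E[e^{-y^2/2}\mid m_i]$ is even and log-concave, so it is nonincreasing in $|m_i|$. The same is true of $(3-m_i^2)/2$, which has mean 1. By Chebyshev's association inequality, the sum is at least $Ey^2\,Ee^{-y^2/2}$.

*Comparing the two terms.* Write $\Psi(z)=\phi(z)(1-\zeta(z))$, where
$$\zeta(z)=z\bar\Phi(z)/\phi(z)=\int_0^\infty e^{-s-s^2/(2z^2)}ds.$$
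This function is positive and increasing. From $\zeta(z)\ge z(1+z^2/2)(\sqrt{\pi/2}-z)$, we get $\zeta(0.209)>0.223>2/9$. Since $z\ge\underline\theta$, in both settings $a^2\Psi(z)\le(1-c)\Xi$. Thus $\Lambda\ge cb\,\Xi$, and it remains to prove $b\,\Xi\ge ca^2p$.

1. Suppose $b^2\ge1/2$. Then $b\,\Xi\ge\frac12pE[U\mid Z\ge\theta]$. The function $E[U\mid Z=s]$ is nondecreasing, since its derivative is $\operatorname{Var}(U\mid Z=s)/b^2$. Hence
$$E[U\mid Z\ge\theta]\ge E[U\mid Z\ge0]\ge cE\frac{U^2}{1+|U|}\ge\frac{ca^4}{a^2+E|U|^3}\ge c'a^2.$$

2. Suppose $b^2<1/2$, and put $V=\theta-bG$. Then $p=\Pr(U>V)$. The term $a^2s$ in $\Xi$ and the bound $g(s)\ge\phi(z-s)/2$ give $b\,\Xi\ge a^2E[V_+;U>V]$. For $s,t\ge0$, we have $\bar\Phi(s+t)\le2\bar\Phi(t)\bar\Phi(s)$. Therefore
$$\Pr(V<\underline\theta/2)\le C\Pr(\underline\theta/2\le V\le\underline\theta)\le4C\Pr(U>V\ge\underline\theta/2).$$
The last step uses $\Pr(U>1/4)\ge1/4$, which follows from (F3). So $p\le(1+4C)\Pr(U>V\ge\underline\theta/2)$, and $E[V_+;U>V]\ge cp$. ∎

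**Theorem 2.** Among the first $t$ steps, let $N_t^+$ count the successes with $\theta_s\ge0.21$, and let $N_t^-$ count all steps with $\theta_s<0.21$. There are absolute constants $c,C$ such that, for fixed $K$ and every admissible mutation, starting point and step-size rule,
$$\delta(x_t)\le C\exp\Big(\frac{N_t^--cN_t^+}n\Big)+o(1)\qquad(t\le Kn).$$
For hypercube mutation, $N_t^-$ can be omitted and $0.21$ can be replaced by any positive constant, on which $c$ then depends.

**Proof.** The sums in (6) and (7) have increments $O(1/n)$, and $1/r_t$ is bounded in probability. Taylor's formula for $a_t^2=|u_t|^2/(|u_t|^2+\beta_t^2)$ gives
$$a_t^2=1-\frac4n\sum_{s<t}\vartheta_s\Lambda_s+o(1),$$
where $\Lambda_s$ is the quantity in (10) for $U_s$ and $\vartheta_s$.

If $\theta_s\ge0.21$, then w.h.p. $\vartheta_s\ge0.209$. Lemma 6, Lemma 2 and (5) give $4\vartheta_s\Lambda_s\ge ca_s^2\pi_s-o(1)$. In every step,
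$$4\vartheta_s\Lambda_s\ge-4a_s^2\vartheta_sE(Z_s-\vartheta_s)_+\ge-a_s^2.$$
For the hypercube, Lemma 6 gives $\Lambda_s\ge0$ in every step, and permits any positive threshold.

The sum of the $\pi_s$ over steps above the threshold is $N_t^++o(n)$. By Gronwall's inequality, $a_t^2$ is at most the stated exponential plus $o(1)$.

Finally, suppose $b_t^2\ge1/2$. A second-order Taylor expansion shows that both $\Pr(U_t+b_tG\ge\theta)$ and $\bar\Phi(\theta)$ are within $Ca_t^2$ of $\bar\Phi(\theta/b_t)$. By Lemma 5, $\delta(x_t)\le Ca_t^2+o(1)$. This inequality is trivial if $b_t^2<1/2$. ∎

**Corollary 1.** The idealized rule $\theta_t\equiv\theta_{\max}$ has universal rate $\rho_{\max}$. Thus Theorem 1 is tight for every admissible distribution.

**Proof.** By (2), $\pi_t\ge0.06$ for large $n$. Theorem 2 gives $\delta(x_t)\le Ce^{-ct/n}+o(1)$. By (3), each block of $Kn$ steps has expected progress $\rho_{\max}K+O(1)$. Choose $K$ large and apply Lemma 3. ∎

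### 4.2 Phase Rule

We first describe a phase in the Gaussian limit. Solve $y'(s)=\rho(e^{y(s)})$ with $y(0)=y$, where $y$ represents $\ln\theta$. Put
$$F(y)=y(1),\qquad \Pi(y)=F(y)-y,\qquad S(y)=\int_0^1\bar\Phi(e^{y(s)})\,ds.$$
The map $F$ is an increasing homeomorphism, and $0<\Pi<0.21$. The success frequency $S$ decreases strictly from $1/2$ to $0$. Define $y^*$ by $S(y^*)=1/5$.

An **$\eta$-orbit** is a sequence $y_{j+1}=y_j+\Pi_j\pm\ln2$ with $|\Pi_j-\Pi(y_j)|\le\eta$. Its sign must be positive when $y_j<y^*-\eta$ and negative when $y_j>y^*+\eta$. Let $J=[\ln0.21,\ln6]$.

**Lemma 7.** There is an absolute constant $\rho_{\rm ph}>0$ with the following property. For each $\varepsilon>0$ and sufficiently small $\eta$, every $\eta$-orbit starting in $J$ satisfies, for all $k$,
$$\Big|\sum_{j<k}\Pi_j-k\rho_{\rm ph}\Big|\le\varepsilon k+C_\varepsilon.$$

**Proof.** Put $y_\pm=F(y^*)\pm\ln2$ and $\omega=2\ln2$. The phase starting at $y^*$ passes through $\theta=q$, so $e^{F(y^*)}\in[0.84,1.04]$.

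Along the phase starting at $y_-$, we have $\theta\in[0.42,0.65]$, and hence $\rho(\theta)\ge0.84\,\Psi(0.65)>0.12$. Along the phase starting at $y_+$, we have $\theta\ge1.68$. The standard bound $\Psi(\theta)\le\phi(\theta)/(1+\theta^2)$ then gives $\rho(\theta)\le\phi(1.68)<0.1$. Therefore $F(y_+)<F(y_-)+\omega$.

We can thus define a continuous nondecreasing map $\Gamma:\mathbb R\to\mathbb R$ with $\Gamma(y+\omega)=\Gamma(y)+\omega$ as follows. Set $\Gamma(F(y)+\ln2)=y$ for $y\in[y_-,y_+]$, and keep $\Gamma$ constant on the remaining part of a period.

Every such map has a translation number, by Poincaré's classical argument (see [7]). That is, there is a constant, which we write as $-(\rho_{\rm ph}+\ln2)$, such that
$$|\Gamma^k(y)-y+k(\rho_{\rm ph}+\ln2)|\le\omega\qquad\text{for all }y,k.$$

Let $\eta'$ denote quantities tending to zero with $\eta$. A doubling increases $y_j$ by at least $0.4$ and ends below $y_++\eta'$. A halving decreases it by at least $0.4$ and ends above $y_--\eta'$. So after boundedly many steps, the orbit stays within $\eta'$ of $[y_-,y_+]$.

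The sequence $\tilde y_j=y_0+\sum_{i<j}(\Pi_i+\ln2)$ equals $y_j$ modulo $\omega$. By uniform continuity, from then on $|\Gamma(\tilde y_{j+1})-\tilde y_j|\le\eta'$. For fixed $k$ and small enough $\eta$, it follows that $|\Gamma^k(\tilde y_{j+k})-\tilde y_j|\le1$. Every further $k$ phases therefore have total progress within $\omega+1$ of $k\rho_{\rm ph}$. Taking $k>(\omega+1)/\varepsilon$ proves the estimate. An orbit with $\eta=0$ shows that $\rho_{\rm ph}\ge\min_{[y_-,y_+]}\Pi>0$. ∎

**Theorem 3.** The phase rule has universal rate $\rho_{\rm ph}$. In particular, for every admissible mutation and starting point, if $\sigma_0=\Theta(|x_0|/n)$, then
$$ET_L=(1+o(1))\,nL/\rho_{\rm ph}\qquad(n,L\to\infty).$$

**Proof.** Let $y_j=\ln\theta_{jn}$.

*The step size stays in range.* Within a phase, $\theta$ is nondecreasing. By Lemma 2, the progress of a phase is w.h.p. at most $0.3$, so $\theta$ grows by a factor at most $1.35$. By (2), w.h.p. the step size is doubled if $\theta\le0.42$ throughout the phase, and halved if $\theta\ge2$ at its start.

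Consequently, $y_j\in J$ implies $y_{j+1}\in J$ w.h.p. Outside $J$, the potential $V_j=\lceil\operatorname{dist}(y_j,J)/0.3\rceil$ decreases by at least one w.h.p. Its increments have bounded second moments, so
$$E[V_{j+1}-V_j\mid\text{past}]\le-\mathbf 1_{y_j\notin J}+o(1).$$
Thus the expected number of phases that start outside $J$ before a bounded stopping time $\tau$ is at most $O(1)+o(1)E\tau/n$.

*The phases become Gaussian.* Consider a block of $K$ phases starting in $J$, and count time from its start. W.h.p. all its phases start in $J$, so $N_t^-=0$. If $j_+$ of its first $j$ phases end with a doubling, then
$$(2j_+-j)\ln2+0.3j\ge-C.$$
Hence $j_+\ge j/4-C$. Each doubling requires $n/5$ successes, so Theorem 2 gives $\delta(x_t)\le Ce^{-ct/n}+o(1)$.

By (3), Doob's inequality and Gronwall's inequality, the progress and success frequency of phase $j$ are within $Ce^{-cj}+o(1)$ of $\Pi(y_j)$ and $S(y_j)$. After a number of phases depending only on $\eta$, the block therefore follows an $\eta$-orbit w.h.p. By Lemma 7, for large $K$ and then large $n$, its expected progress is within $2\varepsilon K$ of $\rho_{\rm ph}K$.

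A block starting outside $J$ has expected progress between 0 and $CK$, and we have bounded the number of such blocks. Summing over blocks gives (4), and Lemma 3 applies. ∎

For the hypercube, Theorem 3 answers the question in [5].

### 4.3 Damped Rule

**Theorem 4.** If $d\to\infty$ and $d/n\to0$, the damped rule has universal rate $\rho(q)$. In particular, for every admissible mutation and starting point, if $\sigma_0=\Theta(|x_0|/n)$, then
$$ET_L=(1+o(1))\,\frac{nL}{2q(\phi(q)-q/5)}\approx5.32\,nL\qquad(n,L\to\infty).$$

**Proof.** Now put $y_t=\ln\theta_t$, so that
$$y_{t+1}-y_t=(\mathbf 1_{\rm success}-1/5)/d+Y_t. \tag{11}$$
Let $V\ge0$ have bounded first and second derivatives. By Taylor's formula and Lemma 2, the drift of $V(y_t)$ is $V'(y_t)(\pi_t-1/5)/d+O(d^{-2}+n^{-1})$. Hence, for every bounded stopping time $\tau$,
$$E\sum_{t<\tau}V'(y_t)(1/5-\pi_t)\le dV(y_0)+o(1)E\tau=o(1)(n+E\tau). \tag{12}$$

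*Few steps are out of range.* Call a step irregular if $\theta_t\notin[0.21,4]$. Choose a convex $V$ whose derivative is $-1$ for $\theta\le0.21$, zero for $0.42\le\theta\le2$, and $1$ for $\theta\ge4$. By (2), all summands in (12) are nonnegative, and irregular steps contribute at least $0.002$. Their expected number before $\tau$ is therefore $o(1)(n+E\tau)$.

*Most directions visited are nearly Gaussian.* Consider a block of $Kn$ steps, and count time from its start. By (11), the number of successes between two regular steps $s<s'$ is
$$(s'-s)/5+d\,(y_{s'}-y_s-X_{s'}+X_s)=(s'-s)/5+o(n).$$
On the event that the block has at most $n$ irregular steps, we thus have $N_t^-\le n$ and, w.h.p., $N_t^+\ge t/5-2n$. Theorem 2 bounds the sum of $\delta(x_t)$ over the block by $Cn+o(n)$. On the complementary event, this sum is at most $K$ times the number of irregular steps. Summing over blocks with $K$ large gives, for every $\varepsilon>0$,
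$$E\sum_{t<\tau}\delta(x_t)\le\varepsilon E\tau+C_\varepsilon n. \tag{13}$$

*The step size is mostly near $q$.* Use (12) with $V(y)=\ln\cosh(y-\ln q)$. Since $|\pi_t-\bar\Phi(\theta_t)|\le\delta(x_t)+o(1)$, a bound of the form (13) also holds for
$$B(\theta_t)=\tanh(\ln(\theta_t/q))\,(1/5-\bar\Phi(\theta_t)).$$
The function $B$ is nonnegative and bounded away from zero outside each neighborhood of $q$. By (3), for every $\varepsilon>0$,
$$|nE_tY_t-\rho(q)|\le\varepsilon+C_\varepsilon\big(B(\theta_t)+\delta(x_t)\big)+o(1).$$
Apply the two bounds of the form (13) with a sufficiently small tolerance. This gives (4), and Lemma 3 completes the proof. ∎

## 5 Conclusion

On the high-dimensional sphere function, all symmetric log-concave mutations with identity covariance have the same asymptotic running time under the two 1/5-rules studied here. They also have the same optimal rate over all step-size controls. In particular, hypercube mutation is asymptotically as efficient as Gaussian mutation from every starting point. The reason is that selection removes the non-Gaussian part of the search point faster than it reduces the error.

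By a linear change of variables, the results also hold for $\sqrt{x^THx}$ with $H$ positive definite, when the mutation covariance is $H^{-1}$. We have not treated other covariances, asymmetric distributions or populations. Explicit error bounds in terms of $n$ also remain open.
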